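\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sato}{\models^{o}}
\newcommand{\sata}{\models^{a}}
\newcommand{\Po}{\mathsf{Pr}^{o}}
\newcommand{\Pa}{\mathsf{Pr}^{a}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Res}{\textnormal{(Res)}}
\newcommand{\ResPlus}{\textnormal{(Res$^+$)}}
\newcommand{\Loop}{\textnormal{(Loop)}}
\newcommand{\custompar}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{The $\omega$-Regular Properties on which the Two Semantics of
Interval Markov Chains Agree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Interval Markov Chains (IMCs) have two usual semantics, once-and-for-all and
at-every-step. Bart et al.\ proved that they agree on bounds on reachability
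probabilities. In this work, we determine all the $\omega$-regular properties
for which their theorem holds. The semantics agree on lower bounds on the
probability of such a property, in all finite IMCs, if and only if the
property satisfies two conditions: one compares two residuals, and the other
compares the alternation of two loops with their random mixture. Upper bounds
follow by complementation, and the result carries over to parametric IMCs. We
then give the corresponding characterizations for exact probabilities, for
IMCs with fixed support, and for convex constraints. Finally, we show that for
each fixed inequality operator, deciding agreement over all IMCs from a
deterministic parity automaton is PSPACE-complete.
\end{abstract}

\section{Introduction}

A Markov chain (MC for short) describes a random system by giving the exact
probability of each transition. When only bounds are available, one uses
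Interval Markov chains~\cite{JL91} (IMCs for short), and when the bounds
themselves depend on unknown quantities, Parametric Interval Markov
chains~\cite{DLP16} (pIMCs for short). An IMC stands for a set of MCs, called
its implementations. In the {\em once-and-for-all} semantics, an
implementation selects one distribution for each state. In the
{\em at-every-step} semantics, it may contain many copies of a state, each with
its own distribution. Bart, Delahaye, Lime, Monfroy and
Truchet~\cite[Theorem~1]{Bart17} proved that reachability bounds cannot tell
the two apart: for ${\sim}\in\{\le,<,>,\ge\}$ and $0<p<1$, an IMC has an
implementation with $\Proba(\Diamond\alpha)\sim p$ in one semantics iff it has
one in the other. The journal version~\cite{Bart18} adds a third semantics,
based on Markov decision processes (MDPs), for which a similar result appears
in~\cite{CHK13}.

Beyond reachability, algorithms for $\omega$-regular properties treat each
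semantics separately~\cite{CSH08,BLW13,Bahmani26,Asadi26}. The semantics can
indeed differ, as the property $\{(xyxz)^\omega\}$ shows~\cite{KMW}. Sufficient
conditions for agreement come from the theory of MDPs: memoryless randomized
strategies are optimal for Muller conditions~\cite{CAH04}, and memoryless pure
strategies are optimal for prefix-independent submixing
objectives~\cite{Gim07}. Exact characterizations are known for {\em pure}
strategies, in MDPs by conditions that quantify over arenas~\cite{BORV}, and in
games on graphs by conditions on automata~\cite{CO24} or on words~\cite{NP26}
(the latter also obtained by Colcombet and Idir, as reported in~\cite{NP26}).
They do not settle the question for IMCs, where an implementation randomizes,
faces no opponent, and is judged by a numerical probability. For instance,
``both $a$ and $b$ occur infinitely often'' requires memory from pure
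strategies, yet the two semantics agree on it. To our knowledge, no necessary
and sufficient condition for agreement has been published.

In this paper, we identify exactly the $\omega$-regular properties that can
replace $\Diamond\alpha$ in the theorem of Bart et al. As in their work, all
models are finite. We make four contributions.

First, we prove that the semantics agree on $\Proba(L)\ge p$, or on
$\Proba(L)>p$, for all IMCs iff $L$ satisfies two conditions on words, called
{\Res} and {\Loop} (Theorem~\ref{thm:main}). Intervals may be open or closed,
and the result extends to pIMCs. When a condition fails, an IMC with only two
uncertain transitions separates the semantics. Second, we consider exact
probabilities (Theorem~\ref{thm:exact}). Over IMCs with fixed support, {\Res}
alone characterizes agreement, and the two semantics then yield the same set of
probabilities. Over all IMCs, these sets coincide iff $L$ satisfies {\Res} and
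depends on a bounded prefix only. Third, we show that intervals matter: for
arbitrary convex constraints, {\Res} has to be replaced by a strictly stronger
condition (Theorem~\ref{thm:convex}). Last, we prove that for each fixed
inequality operator, deciding agreement over all IMCs from a deterministic
parity automaton is PSPACE-complete, while the conditions of our second
contribution can be checked in polynomial time (Theorem~\ref{thm:complexity}).
Complete proofs can be found in the Appendix.

\section{Background}\label{sec:background}

We fix a finite alphabet $\Sigma$ of state labels. For a finite set $S$,
$\Dist(S)$ is the set of probability distributions over $S$. Given
$d\in\Dist(S)$ and $f:S\to[0,1]$, we write $d\cdot f=\sum_{s}d(s)f(s)$.

\custompar{Markov Chains.}
An MC is a tuple $\M=(T,t_0,p,V)$ with a finite set of states $T$, an initial
state $t_0$, transitions $p:T\to\Dist(T)$ and labels $V:T\to\Sigma$. The
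{\em trace} of a run $t_0t_1\ldots$ is $V(t_0)V(t_1)\ldots$, and
$\Proba^{\M}(L)$ is the probability that the trace belongs to
$L\subseteq\Sigma^\omega$. Almost surely, a run enters a bottom strongly
connected component (BSCC) and takes all its transitions infinitely
often~\cite{BK08}.

\custompar{Properties.}
Throughout the paper, $L\subseteq\Sigma^\omega$ is an $\omega$-regular language
and $\overline L$ is its complement. The {\em residual} of a finite word $u$ is
$u^{-1}L=\{\xi\mid u\xi\in L\}$. We say that $u$ is {\em won} if
$u^{-1}L=\Sigma^\omega$, {\em lost} if $u^{-1}L=\emptyset$, and {\em open}
otherwise. The language $L$ is {\em bounded} if it has finitely many open
words. Recall that $\omega$-regular languages are closed under residuals and
Boolean operations, and that each nonempty one contains an ultimately periodic
word~\cite{PP04}. Such a word is the only trace of some MC.

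\custompar{Automata.}
The language $L$ is recognized by a deterministic parity automaton (DPA) with
states $Q$ and initial state $\iota$. Each state has an integer priority, and a
run is accepting if the least priority seen infinitely often is even. We write
$q\cdot u$ for the state reached from $q$ by reading $u$, and $L_q$ for the
language accepted from $q$. The {\em profile} $\varphi(v)$ of a nonempty word
$v$ maps each $q$ to the pair made of $q\cdot v$ and the least priority of the
states entered on the way. Profiles form a finite semigroup and $\varphi$ is a
morphism. Whether $v_1v_2\ldots$ belongs to $L_q$ depends only on $q$ and on
the sequence $\varphi(v_1),\varphi(v_2),\ldots$

\custompar{Finite Semigroups.}
We use the following classical facts~\cite{Pin86}. In a finite semigroup $U$,
every element has an idempotent power. There is a least nonempty two-sided
ideal, the {\em minimal ideal}, and for every idempotent $e$ in it, $eUe$ is a
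group with identity $e$. Idempotents are partially ordered by $f\le e$ iff
$f=ef=fe$. In a finite monoid, a product is invertible iff all its factors are.

\custompar{Markov Decision Processes.}
In a finite MDP with a parity objective, some pure memoryless strategy is
optimal from all states, among all history-dependent randomized
strategies~\cite{CJH04}. The optimal value of a state is the maximum, over its
actions, of the expected optimal value of the successor, and this strategy
attains the maximum.

\section{Markov Chain Abstractions}\label{sec:models}

It is convenient to define the two semantics for a model that is slightly more
general than IMCs. We then say what it means for them to agree.

\subsection{Models and Semantics}

\begin{definition}[Convex and Interval Markov Chains]
A {\em convex MC} is a tuple $\I=(S,s_0,D,V)$, where $S$, $s_0$ and $V$ are as
in an MC and each $D(s)$ is a convex subset of $\Dist(S)$. It is an {\em IMC}
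if it is given by intervals $P(s,s')\subseteq[0,1]$, with
\[D(s)=\{d\in\Dist(S)\mid d(s')\in P(s,s')\text{ for all }s'\in S\}.\]
An IMC has {\em fixed support} if each of its intervals either equals $[0,0]$
or does not contain $0$.
\end{definition}

Convex MCs are a special case of constraint Markov chains~\cite{CDL11}. A pIMC
is an IMC whose interval endpoints are rational functions of parameters. Each
valuation of the parameters yields an IMC, called an {\em instance}, and the
implementations of a pIMC are those of its instances.

Let $\M=(T,t_0,p,V^M)$ be an MC and $\I=(S,s_0,D,V)$ a convex MC. In the
{\em once-and-for-all} semantics, $\M\sato\I$ holds if
$(T,t_0,V^M)=(S,s_0,V)$ and $p(s)\in D(s)$ for each reachable state $s$. In the
{\em at-every-step} semantics, $\M\sata\I$ holds if there is a relation
$\mathcal R\subseteq T\times S$ containing $(t_0,s_0)$ such that each
$(t,s)\in\mathcal R$ satisfies $V^M(t)=V(s)$ and admits a function
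$\delta_{t,s}:T\to\Dist(S)$ with
\[\sum_{t'}p(t)(t')\,\delta_{t,s}(t')\in D(s),\qquad
p(t)(t')\,\delta_{t,s}(t')(s')>0\ \Rightarrow\ (t',s')\in\mathcal R.\]

We call $\M$ an {\em unfolding} of $\I$ if there is a label-preserving map
$h:T\to S$ with $h(t_0)=s_0$ such that, for each reachable $t$, the image of
$p(t)$ under $h$ belongs to $D(h(t))$. The states in $h^{-1}(s)$ are the
{\em copies} of $s$. Every once-and-for-all implementation is an unfolding, and
every unfolding is an at-every-step implementation.

\subsection{Comparison of the Semantics}

Let $\Po(\I,L)$ and $\Pa(\I,L)$ be the sets of the numbers $\Proba^{\M}(L)$ for
$\M\sato\I$ and for $\M\sata\I$, respectively. Thus
$\Po(\I,L)\subseteq\Pa(\I,L)$. As in~\cite{Bart17}, $\I$ {\em satisfies}
$\Proba(L)\sim p$ in a semantics if the corresponding set contains a number $x$
with $x\sim p$.

\begin{definition}[Agreement]
Let ${\sim}\in\{\le,<,=,>,\ge\}$. The semantics {\em agree on $(L,\sim)$} over
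a class of models if, for every model in the class and every $0<p<1$, the model
satisfies $\Proba(L)\sim p$ in both semantics or in neither.
\end{definition}

A convex MC is {\em proper} if every $D(s)$ is a nonempty polytope; for an IMC
we also require closed intervals. A {\em selection} of a proper model is an MC
obtained by choosing one element of $D(s)$ for every $s$. The next lemma
removes open intervals and inconsistent states from the discussion. Its first
step is the state splitting of~\cite{Bart17}.

\begin{lemma}\label{lem:proper}
If $\M\sata\I$, then there is a proper convex MC $\I'$ such that $\M$ has the
trace distribution of an unfolding of $\I'$, and every selection of $\I'$ has
the trace distribution of a once-and-for-all implementation of $\I$. If $\I$ is
an IMC, or an IMC with fixed support, then $\I'$ can be taken of the same kind.
\end{lemma}

\section{Qualitative Properties}\label{sec:qualitative}

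We begin with implementations that return to some state forever and satisfy $L$
almost surely. The question is whether they can do so with a single copy of
this state.

\subsection{The Loop Condition}

Let $u$ be a nonempty word. A {\em loop at $u$} is a nonempty word $v$ that has
the same last letter as $u$ and satisfies $(uv)^{-1}L=u^{-1}L$. Loops at $u$
are closed under concatenation, and their random products obey a zero-one law.

\begin{lemma}\label{lem:zero-one}
Let $Z$ be a nonempty set of loops at $u$, and let $z_1,z_2,\ldots$ be
independent and identically distributed with support $Z$. Let $g\in Z^+$ be
such that $\varphi(g)$ lies in the minimal ideal of $\varphi(Z^+)$. Then
$uz_1z_2\ldots\in L$ has probability $1$ if $ug^\omega\in L$, and probability
$0$ otherwise.
\end{lemma}

We call $Z$ {\em winning} (at $u$) when this probability is $1$. By the lemma,
this depends only on $\varphi(Z)$, and not on the law of the $z_i$.

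\begin{definition}[Loop Condition]
The language $L$ satisfies {\Loop} if, for every nonempty word $u$ and all
loops $v,w$ at $u$,
\[u(vw)^\omega\in L\quad\Longrightarrow\quad uv^\omega\in L,\ \text{ or }\
uw^\omega\in L,\ \text{ or }\ \{v,w\}\text{ is winning.}\]
\end{definition}

In words, if alternating two loops satisfies $L$, then so does repeating one of
them, or choosing between them with a fair coin. Without the last alternative,
this has the form of the condition that characterizes prefix-independent
positional languages~\cite[Proposition~13]{NP26}.

\begin{example}\label{ex:loop}
Reachability satisfies {\Loop}: if the letter $\alpha$ occurs in
$u(vw)^\omega$, then it occurs in $uv^\omega$ or in $uw^\omega$. So does its
complement, since $uv^\omega$ uses only letters of $u(vw)^\omega$. Muller
conditions satisfy {\Loop}, because a random product of $v$ and $w$ almost
surely has the same recurring letters as $(vw)^\omega$. So does
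$(\Sigma^*F)^\omega$ for every regular $F\subseteq\Sigma^+$, because each
$(vw)^n$ almost surely recurs in the random product.
\end{example}

\begin{example}\label{ex:noloop}
Let $L_1$ state that $aba$ and $cbc$ both occur finitely often. The words
$u=b$, $v=ab$ and $w=cb$ violate {\Loop}. On the other hand, $\overline{L_1}$
satisfies {\Loop} by Example~\ref{ex:loop}.
\end{example}

\subsection{From Two Loops to Arbitrary Graphs}

Condition {\Loop} mentions only two deterministic loops. An implementation may
have any number of copies of a state, with infinitely many paths between them.
The following proposition, which is the main step of our proof, shows that two
loops already account for this general situation.

\begin{proposition}\label{prop:graph}
Assume that $L$ satisfies {\Loop}. Let $G$ be a strongly connected directed
multigraph with finitely many vertices and a nonempty, possibly infinite, set
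of edges labelled with loops at $u$. Let $Z_k$ be the set of labels of the
edges leaving $k$. If the labels of the first-return cycles at some vertex
$k_0$ form a winning set, then $\bigcup_{k\in X}Z_k$ is winning for some
nonempty set $X$ of vertices.
\end{proposition}

The proof (see Appendix~\ref{ap:qualitative}) attaches to each path the set of
its completions into an accepted cycle of a certain form. It shows that these
sets are totally ordered, and that a loop which enlarges one of them is
accepted. These two steps are modelled on the total order and the progress
consistency that govern positional languages~\cite{CO24}. To obtain them in
spite of the third alternative of {\Loop}, we work at a minimal accepting
idempotent, where this alternative can be ruled out. The set $X$ consists of
the vertices with the fewest completions.

\section{Quantitative Properties}\label{sec:quantitative}

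We now turn to arbitrary probabilities. A second obstacle appears: two prefixes
leading to the same state may rank its successors in opposite ways.

\subsection{Equivalence of $\sato$ and $\sata$ w.r.t.\ probability bounds}

Two nonempty words are {\em parallel} if they have the same first letter and
the same last letter. We write $u\ll u'$ if, for every letter $y$, the word
$uy$ is lost or the word $u'y$ is won. This implies
$u^{-1}L\subseteq u'^{-1}L$, and it holds whenever $u$ is lost or $u'$ is won.

\begin{definition}[Residual Conditions]
The language $L$ satisfies {\Res} if all parallel words $u,u'$ with different
residuals satisfy $u\ll u'$ or $u'\ll u$. It satisfies {\ResPlus} if any two
parallel open words have the same residual.
\end{definition}

Condition {\ResPlus} implies {\Res}. Both conditions are invariant under
complementation, and both hold for prefix-independent languages. We can now
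state our main result.

\begin{theorem}\label{thm:main}
Let $L$ be $\omega$-regular and ${\sim}\in\{\ge,>\}$. The following are
equivalent.
\begin{enumerate}
\item The semantics agree on $(L,\sim)$ over all IMCs.
\item The semantics agree on $(L,\sim)$ over the IMCs with closed rational
intervals, at most two of which are not single points.
\item $L$ satisfies {\Res} and {\Loop}.
\item For every IMC $\I$ and every $\M\sata\I$, there is $\M'\sato\I$ with
$\Proba^{\M'}(L)\ge\Proba^{\M}(L)$.
\end{enumerate}
For ${\sim}\in\{\le,<\}$, the same holds with $\overline L$ in place of $L$ in
items~3 and~4.
\end{theorem}

The proof (see Appendix~\ref{ap:quantitative}) fixes the distribution of one
state at a time. Condition {\Res} provides a distribution that is locally
optimal after all prefixes at once. Either this distribution loses nothing, or
it creates a rejecting BSCC. In the second case,
Proposition~\ref{prop:graph} provides another distribution that loses nothing.

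\begin{example}[Examples~\ref{ex:loop} and~\ref{ex:noloop} continued]
All open words have the same residual for $\Diamond\alpha$, so
Theorem~\ref{thm:main} contains Theorem~1 of~\cite{Bart17}. It also gives
agreement on Muller conditions for the four inequalities. The semantics agree
on $(L_1,\le)$ but not on $(L_1,\ge)$. For $\Diamond a\wedge\Diamond b$ over
$\{a,b,c\}$ they agree for none of the four inequalities, since $cac$ and $cbc$
have incomparable residuals.
\end{example}

The instances of a pIMC are IMCs, and the IMCs of item~2 are pIMCs without
parameters. This gives the following consequence for parameter synthesis.

\begin{corollary}
Let ${\sim}\in\{\ge,>\}$. The semantics agree on $(L,\sim)$ over all pIMCs iff
$L$ satisfies {\Res} and {\Loop}. In this case, the set of parameter valuations
whose instance satisfies $\Proba(L)\sim p$ is the same in both semantics.
\end{corollary}

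\subsection{Exact Probabilities}

Theorem~\ref{thm:main} compares the extremes of $\Po(\I,L)$ and $\Pa(\I,L)$.
The next result compares the sets themselves. It also shows that {\Loop} is
needed only because implementations can switch transitions off.

\begin{theorem}\label{thm:exact}
Let $L$ be $\omega$-regular.
\begin{enumerate}
\item For each ${\sim}\in\{\le,<,=,>,\ge\}$, the semantics agree on $(L,\sim)$
over the IMCs with fixed support iff $L$ satisfies {\Res}.
\item The semantics agree on $(L,=)$ over all IMCs iff $L$ is bounded and
satisfies {\Res}.
\end{enumerate}
In both cases, agreement implies $\Po(\I,L)=\Pa(\I,L)$ for every $\I$ in the
class.
\end{theorem}

In particular, for reachability, the theorem of~\cite{Bart17} extends to the
operator $=$ over IMCs with fixed support, but not over all IMCs.

\subsection{Convex Constraints}

Condition {\Res} allows parallel open words to have different residuals. This
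is possible because an optimal distribution within intervals can be chosen from
the order of the successor values alone~\cite{GLD00}. General convex sets lack
this feature.

\begin{theorem}\label{thm:convex}
Let $L$ be $\omega$-regular and ${\sim}\in\{\ge,>\}$. The semantics agree on
$(L,\sim)$ over all convex MCs iff $L$ satisfies {\ResPlus} and {\Loop}.
\end{theorem}

\begin{example}
Over $\{a,b,1,2,3\}$, let $L_2$ consist of the words that start with
$a\,i\,b\,j$ for some numbers $i<j$. The only two distinct parallel open words
are $a2b$ and $a1b$. Their residuals differ, and $a2b\ll a1b$. Thus $L_2$ is
bounded and satisfies {\Res} but not {\ResPlus}. The two semantics give the
same probabilities to $L_2$ in every IMC, while some convex MC separates them.
\end{example}

\section{Decision Procedures}\label{sec:decision}

All our conditions can be decided from an automaton for $L$.

\begin{theorem}\label{thm:complexity}
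Let $L$ be given by a DPA. Conditions {\Res} and {\ResPlus} and boundedness are
decidable in polynomial time. For each fixed ${\sim}\in\{\le,<,>,\ge\}$,
deciding whether the semantics agree on $(L,\sim)$ over all IMCs is
PSPACE-complete. Hardness holds for prefix-independent languages over five
letters, given by DPAs with three priorities.
\end{theorem}

By comparison, positionality in games is decidable in polynomial
time~\cite{CO24}. The difference comes from the third alternative of {\Loop}. A
random product of $v$ and $w$ contains every power of $v$, and a small
automaton can submit the successive copies of $v$ to different tests (see
Appendix~\ref{ap:decision}). Table~\ref{tab:summary} collects our results.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|l|l|}
\hline
Models & Operator & Agreement iff & Complexity\\
\hline\hline
IMCs, pIMCs & $\ge$ or $>$ & {\Res}, {\Loop} for $L$ & PSPACE-complete\\
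IMCs, pIMCs & $\le$ or $<$ & {\Res}, {\Loop} for $\overline L$ &
PSPACE-complete\\
IMCs & $=$ & {\Res}, $L$ bounded & in P\\
IMCs with fixed support & any & {\Res} & in P\\
Convex MCs & $\ge$ or $>$ & {\ResPlus}, {\Loop} for $L$ & PSPACE-complete\\
\hline
\end{tabular}
\smallskip
\caption{Agreement of the semantics on a language $L$ given by a DPA}
\label{tab:summary}
\end{table}

\section{Conclusion and future work}

We have characterized the $\omega$-regular properties on which the
once-and-for-all and at-every-step semantics of IMCs agree, for each of the
five comparison operators. For these properties, any procedure that decides
$\Proba(L)\sim p$ in one semantics also decides it in the other. The conditions
depend on the property only, so one check serves for all models.

Two questions remain. Deciding agreement for the four inequalities at once is
in PSPACE by Theorem~\ref{thm:complexity}, but our lower bound concerns one
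direction at a time, and we do not know whether this problem is easier. Our
proofs also rely on the finiteness of the profile semigroup, and they leave
open the case of properties that are not $\omega$-regular.

\newpage
\appendix

\section{Complements to Section~\ref{sec:models}}

\begin{proof}[Lemma~\ref{lem:proper}]
Let $\mathcal R$ and $(\delta_{t,s})$ witness $\M\sata\I$. Consider the MC on
$\mathcal R$ that starts in $(t_0,s_0)$, labels $(t,s)$ with $V(s)$, and moves
from $(t,s)$ to $(t',s')$ with probability $p(t)(t')\,\delta_{t,s}(t')(s')$.
Keep its reachable states only. Its first component evolves as $\M$, so it has
the trace distribution of $\M$. With $h(t,s)=s$, it is an unfolding of $\I$.

Let $S'$ be the image of $h$. For $s\in S'$, let $E(s)\subseteq D(s)$ be the
set of images under $h$ of the distributions of the copies of $s$. It is finite
and nonempty, and its elements are supported in $S'$. We define $\I'$ on $S'$.
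In the convex case, $D'(s)$ is the convex hull of $E(s)$. For an IMC,
$P'(s,s')$ is the least closed interval containing $\{d(s')\mid d\in E(s)\}$.
Then $P'(s,s')\subseteq P(s,s')$, so fixed support is preserved; moreover
$0\in P(s,s')$ for $s\in S'$ and $s'\notin S'$. In both cases
$E(s)\subseteq D'(s)\subseteq D(s)$, where distributions are extended by zero.

By the first inclusion, the above MC is an unfolding of $\I'$. By the second, a
selection of $\I'$, completed arbitrarily on the unreachable states
$S\setminus S'$, is a once-and-for-all implementation of $\I$.\qed
\end{proof}

\section{Complements to Section~\ref{sec:qualitative}}\label{ap:qualitative}

\subsection{The Zero-One Law}

\begin{proof}[Lemma~\ref{lem:zero-one}]
Let $U=\varphi(Z^+)$, and let $c$ be a power of $g$ whose profile $e$ is
idempotent. Then $e$ is in the minimal ideal of $U$, so $eUe$ is a group. Fix a
finite sequence of elements of $Z$ whose product is $c$. Almost surely,
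$z_1,z_2,\ldots$ contains infinitely many disjoint occurrences of this sequence
repeated twice. Cutting in the middle of each, we obtain
$z_1z_2\ldots=y_0y_1y_2\ldots$, where all $y_i$ are loops and
$\varphi(y_i)\in eUe$ for $i\ge1$.

The products $\varphi(y_1\ldots y_n)$ take some value infinitely often. By
cancellation in the group, the factor between two successive such indices has
profile $e$. Hence $z_1z_2\ldots=y'_0y'_1y'_2\ldots$, where $y'_0$ is a loop
and $\varphi(y'_i)=e$ for $i\ge1$. As $y'_0$ does not change the residual of
$u$, we have $uz_1z_2\ldots\in L$ iff $uy'_1y'_2\ldots\in L$. This holds iff
$uc^\omega=ug^\omega$ is in $L$.\qed
\end{proof}

\subsection{From Two Loops to Arbitrary Graphs}

\begin{proof}[Proposition~\ref{prop:graph}]
Let $W$ be the finite semigroup generated by the profiles of the edge labels,
and let $W^1$ be $W$ with an identity adjoined. The profile of a path is the
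profile of its label, or the identity if the path is empty. Every $m\in W$ is
the profile of some loop $z$ at $u$. We call $m$ {\em accepting} if
$uz^\omega\in L$, and {\em rejecting} otherwise.

An element and its powers have the same status. So do $mm'$ and $m'm$, because
$(zz')^\omega=z(z'z)^\omega$ and $z$ preserves the residual of $u$. We refer to
this as {\em rotation}. In particular, if $f\in W$ is idempotent and $r\in W^1$,
then $rf$, $fr$ and $frf$ have the same status. By Lemma~\ref{lem:zero-one}, we
may speak of winning subsets of $W$: a nonempty subset is winning iff some,
equivalently every, element of the minimal ideal of the semigroup it generates
is accepting. Condition {\Loop} thus applies to pairs of elements of $W$. The
proof has five steps.

\custompar{1. A minimal accepting idempotent.}
Let $U$ be the semigroup of the profiles of the nonempty cycles at $k_0$. It is
generated by the first-return cycles. Let $e$ be an idempotent of its minimal
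ideal; by hypothesis, $e$ is accepting. Choose $f$ minimal among the accepting
idempotents of $W$ with $f\le e$.

For $r\in W^1$, the idempotent power of $frf$ is at most $f$. By minimality,
$frf$ is accepting iff this power equals $f$, that is, iff $frf$ is invertible
in the finite monoid $fWf$. Therefore, for all $r,r'\in W^1$,
\begin{equation}\label{eq:units}
frfr'f\text{ is accepting}\iff frf\text{ and }fr'f\text{ are accepting.}
\end{equation}
For $m\in W^1$, define the set of {\em completions}
\[\Gamma(m)=\{r\in W^1\mid fmrf\text{ is accepting}\}.\]
Since $\Gamma(ma)=\{r\mid ar\in\Gamma(m)\}$, we have, for all $a\in W^1$,
\begin{equation}\label{eq:monotone}
\Gamma(m)\subseteq\Gamma(m')\ \Longrightarrow\ \Gamma(ma)\subseteq\Gamma(m'a).
\end{equation}
We also need the following observation.
\begin{quote}
$(*)$ If $r\notin\Gamma(m)$ and $w=rfm$, then $w$ is rejecting, and $\{v,w\}$
is not winning for any $v\in W$.
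\end{quote}
Indeed, $w$ has the status of $fmrf$ by rotation. Let $g$ be in the minimal
ideal of the semigroup generated by $v$ and $w$. Then $gww=g\,rfm\,rfm$ is in
this ideal too. By rotation it has the status of $f(mr)f(mgr)f$, which is
rejecting by~\eqref{eq:units}.

\custompar{2. The sets $\Gamma(m)$ are totally ordered by inclusion.}
Suppose that $r\in\Gamma(m)\setminus\Gamma(m')$ and
$r'\in\Gamma(m')\setminus\Gamma(m)$. Put $v=rfm'$ and $w=r'fm$. By $(*)$, both
are rejecting and $\{v,w\}$ is not winning. However, $vw=rfm'r'fm$ has the
status of $f(m'r')f(mr)f$, which is accepting by~\eqref{eq:units}. This
contradicts {\Loop}.

\custompar{3. If $v\in W$ and $\Gamma(m)\subsetneq\Gamma(mv)$, then $v$ is
accepting.}
Take $r\in\Gamma(mv)\setminus\Gamma(m)$ and put $w=rfm$. Then $vw$ has the
status of $fmvrf$, so it is accepting. By $(*)$, $w$ is rejecting and $\{v,w\}$
is not winning. Hence $v$ is accepting by {\Loop}.

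\custompar{4. If $m$ is the profile of a path from $k_0$, then
$\Gamma(m)\ne\emptyset$.}
Extend the path to a nonempty cycle at $k_0$, with profile $mm'\in U$. Let $r$
be the inverse of $emm'e$ in the group $eUe$. As $f=fe$, we get
$f\,m\,(m'er)\,f=f(emm'e)rf=fef=f$. Thus $m'er\in\Gamma(m)$.

\custompar{5. Choice of $X$.}
For each vertex $k$, use Step~2 to choose the profile $m_k$ of a path from
$k_0$ to $k$ for which $\Gamma(m_k)$ is least. Let $m$ be one of the $m_k$ with
the least set of completions, and put $X=\{k\mid\Gamma(m_k)=\Gamma(m)\}$. If an
edge with profile $a$ leads from $k\in X$ to $k'$, then
by~\eqref{eq:monotone} and the choice of $m_{k'}$,
\begin{equation}\label{eq:edge}
\Gamma(ma)=\Gamma(m_ka)\supseteq\Gamma(m_{k'})\supseteq\Gamma(m),
\end{equation}
and the last inclusion is strict if $k'\notin X$. Let $W_X$ be the semigroup
generated by $\varphi(\bigcup_{k\in X}Z_k)$. By induction,
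\eqref{eq:monotone} and~\eqref{eq:edge} give $\Gamma(mg)\supseteq\Gamma(m)$ for
all $g\in W_X$. Fix $g$ in the minimal ideal of $W_X$. It suffices to find an
accepting element in this ideal.

If some vertex is outside $X$, strong connectivity gives an edge from $X$ to
its complement, with profile $a\in W_X$. Then
$\Gamma(mga)\supseteq\Gamma(ma)\supsetneq\Gamma(m)$, so $ga$ is accepting by
Step~3, and it lies in the minimal ideal of $W_X$. If $X$ contains all
vertices, then $W_X=W$. By Step~4 there is $r\in\Gamma(m)\subseteq\Gamma(mg)$,
and $fmgrf$ is an accepting element of the minimal ideal of $W$.\qed
\end{proof}

\section{Complements to Section~\ref{sec:quantitative}}\label{ap:quantitative}

\subsection{Necessity of the Conditions}

Each violated condition yields a small model that separates the semantics. In
the constructions below, distinct paths and cycles use distinct intermediate
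states, and all transitions have fixed probabilities unless an interval is
specified.

\begin{lemma}\label{lem:nec-loop}
If $L$ violates {\Loop}, there is an IMC $\I$ with closed rational intervals,
only two of which are not points, such that $\Po(\I,L)=\{0\}$ and
$1\in\Pa(\I,L)$.
\end{lemma}

\begin{proof}
Let $u,v,w$ violate {\Loop}. Then $v\ne w$, so at most one of them has length
one. The IMC follows a path with trace $u$ to a state $s$. Two cycles go
through $s$. The labels read along them, from the successor of $s$ up to the
return to $s$, form $v$ and $w$. The first transition of each cycle has
interval $[0,1]$.

The trace of a once-and-for-all implementation is $uz_1z_2\ldots$, where the
$z_i$ are independent and identically distributed with support $\{v\}$, $\{w\}$
or $\{v,w\}$. None of these sets is winning, so $L$ has probability $0$ by
Lemma~\ref{lem:zero-one}. The unfolding that alternates between the two cycles
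has the single trace $u(vw)^\omega\in L$.\qed
\end{proof}

\begin{lemma}\label{lem:nec-res}
If $L$ violates {\ResPlus}, there are a convex MC $\I$ and $p^*\in\Pa(\I,L)$
with $\max\Po(\I,L)<p^*<1$. If $L$ violates {\Res}, then $\I$ can be taken to
be an IMC with fixed support and closed rational intervals, only two of which
are not points.
\end{lemma}

\begin{proof}
Let $u,u'$ be parallel words violating the condition, with residuals $R\ne R'$.
Both words are open. We first find two trace distributions $\mu,\nu$ with
\begin{equation}\label{eq:opposite}
\mu(R)>\nu(R)\qquad\text{and}\qquad\mu(R')<\nu(R').
\end{equation}
All infinite words chosen here are ultimately periodic. If $R$ and $R'$ are
incomparable, let $\mu$ be concentrated on a word of $R\setminus R'$ and $\nu$
on a word of $R'\setminus R$. Otherwise we may assume $R\subsetneq R'$. Let
$\nu$ be concentrated on a word of $R'\setminus R$, and let $\mu$ be uniform on
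two words $\xi^+\in R$ and $\xi^-\notin R'$. Then $\mu(R)=\mu(R')=1/2$,
$\nu(R)=0$ and $\nu(R')=1$.

Both distributions are generated by finite chains, where the chain for $\mu$
may need a random initial state. If $u,u'$ violate {\Res}, then some letter $y$
is such that $uy$ is not lost and $u'y$ is not won. We then choose $\xi^+$ and
$\xi^-$ starting with $y$, so that one initial state suffices.

The model $\I$ has a state $s$ from which the run {\em exits} to one of these
two chains. Conditionally on exiting, it enters the chain for $\mu$ with a
probability $\lambda\in[1/4,3/4]$, and this is the only freedom in $\I$.
\begin{itemize}
\item If $|u|,|u'|\ge2$, two paths with traces $u$ and $u'$ lead from the
initial state to $s$. Each is taken with probability $1/2$, and $s$ always
exits.
\item Otherwise $\{u,u'\}=\{a,av\}$ for a letter $a$ and a word $v$ ending with
$a$. Then $s$ is the initial state. It follows a cycle reading $v$ with
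probability $1/2$, and exits with probability $1/2$.
\end{itemize}
The set $D(s)$ is a segment. When each chain has one initial state, $D(s)$ is
described by two intervals, equal to $[1/4,3/4]$ in the first case and to
$[1/8,3/8]$ in the second.

Let $\pi(r)$ be the probability that the trace before the exit is $r$. It does
not depend on $\lambda$, it sums to $1$, and $\pi(u),\pi(u')>0$. If the value
$\lambda_r$ is used after $r$, then $L$ has probability
\[\sum_r\pi(r)\bigl(\lambda_r\,\mu(r^{-1}L)+(1-\lambda_r)\,\nu(r^{-1}L)\bigr).\]
In a once-and-for-all implementation all $\lambda_r$ equal one value $\lambda$.
The sum is then affine in $\lambda$, so it is maximal at $3/4$ or at $1/4$.

An unfolding can choose $\lambda_u$ and $\lambda_{u'}$ separately from each
other and from the remaining values, by duplicating $s$ or by unrolling the
cycle twice. If the maximum is at $3/4$, lower only $\lambda_{u'}$ to $1/4$.
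Otherwise, raise only $\lambda_u$ to $3/4$. By~\eqref{eq:opposite}, the sum
strictly increases, to a value $p^*$. Finally $p^*<1$, because
$\lambda_u\le3/4$ and $\nu(R)<1$.\qed
\end{proof}

\begin{lemma}\label{lem:nec-bounded}
If $L$ is not bounded, there is an IMC $\I$ with $\Po(\I,L)=\{0,1\}$ and
$1/2\in\Pa(\I,L)$.
\end{lemma}

\begin{proof}
Prefixes of open words are open, and there are finitely many residuals. A long
enough open word therefore yields an open word $u$ and a loop $v$ at $u$.
Choose an ultimately periodic $\xi$ such that exactly one of $uv^\omega$ and
$u\xi$ is in $L$. The IMC follows a path with trace $u$ to a state $s$. From
$s$, two transitions with interval $[0,1]$ enter a cycle reading $v$ and a
chain reading $\xi$.

A once-and-for-all implementation either has the single trace $uv^\omega$, or
almost surely has a trace $uv^n\xi$, which is in $L$ iff $u\xi$ is. An
unfolding can toss a fair coin at the first visit to $s$ and always take the
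cycle at later visits. This gives probability $1/2$.\qed
\end{proof}

\subsection{Sufficiency of the Conditions}

We first set up some notation. Let $\I=(S,s_0,D,V)$ be proper. Consider the
finite MDP on $S\times Q$ whose actions at $(z,q)$ are the vertices $d$ of
$D(z)$. Action $d$ leads to $(z',q\cdot V(z'))$ with probability $d(z')$, and
$(z,q)$ has the priority of $q$. Let $\sigma$ be a pure memoryless strategy
that is optimal from all states. Let $\M_\sigma$ be the induced MC, with
initial state $(s_0,q_0)$, where $q_0=\iota\cdot V(s_0)$. It is an unfolding of
$\I$.

Conversely, project the runs of any unfolding onto $S$. Given a projected
history ending in $z$, the law of the next state is a convex combination of
elements of $D(z)$, hence of its vertices. So the projected process is
generated by a strategy of the MDP. The optimal value of $(z,q)$ is therefore
the maximum, over the unfoldings of $\I$ started in $z$, of the probability
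that the trace without its first letter is in $L_q$. It depends only on $z$ and
$L_q$, and we denote it by $\val(z,L_q)$. In particular,
$\val(\I)=\val(s_0,L_{q_0})$ is the maximal probability of $L$ in an unfolding
of $\I$.

For $d\in D(s)$, let $\I[s\leftarrow d]$ be the model in which $D(s)$ is
replaced with $\{d\}$. This operation preserves being proper, being an IMC, and
having fixed support.

\begin{lemma}\label{lem:fix}
Let $\I$ be proper and assume one of the following:
\begin{itemize}
\item[(a)] $\I$ is an IMC, and $L$ satisfies {\Res} and {\Loop};
\item[(b)] $\I$ is an IMC with fixed support, and $L$ satisfies {\Res};
\item[(c)] $L$ satisfies {\ResPlus} and {\Loop}.
\end{itemize}
Then for each state $s$ there is $d\in D(s)$ with
$\val(\I[s\leftarrow d])=\val(\I)$. Consequently, some selection of $\I$ gives
probability $\val(\I)$ to $L$.
\end{lemma}

\begin{proof}
The last sentence follows by fixing the states one after the other: once every
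$D(s)$ is a singleton, all unfoldings have the trace distribution of the unique
selection. For the first claim, it suffices to find $d$ and an unfolding of
$\I[s\leftarrow d]$ in which $L$ has probability at least $\val(\I)$.

We restrict the MDP to the pairs $(z,\iota\cdot u)$ where $u$ starts with
$V(s_0)$ and ends with $V(z)$. This set contains $(s_0,q_0)$ and is closed
under transitions. Let $\mathcal K$ be the set of the languages $L_q$ for the
remaining copies $(s,q)$ of $s$. They are residuals of parallel words, and
{\Res} holds in all three cases. Hence $\mathcal K$ is totally ordered by
inclusion, and for $R\subsetneq R'$ in $\mathcal K$ and every letter $y$,
\begin{equation}\label{eq:res}
y^{-1}R=\emptyset\qquad\text{or}\qquad y^{-1}R'=\Sigma^\omega.
\end{equation}
For $R\in\mathcal K$ and $z\in S$, put $f_R(z)=\val(z,V(z)^{-1}R)$. Then
$\val(s,R)=\max_{d\in D(s)}d\cdot f_R$. We say that $d$ is {\em optimal for
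$R$} if it attains this maximum. The action $\sigma(s,q)$ is optimal for $L_q$.

If $\val(s,R)=0$ for all $R\in\mathcal K$, then the runs of $\M_\sigma$ that
visit a copy of $s$ contribute nothing to $\val(\I)$. Using any $d\in D(s)$ at
these copies gives the required unfolding. Otherwise, let $R_0$ be the least
element of $\mathcal K$ with $\val(s,R_0)>0$, and let
$Y=\{z\mid f_{R_0}(z)>0\}$. Let $\bar d$ be the average of the $\sigma(s,q)$
over the copies with $L_q=R_0$. It belongs to $D(s)$ and is optimal for $R_0$.
We proceed in three steps.

\custompar{1. Some $d\in D(s)$ coincides with $\bar d$ on $Y$ and is optimal
for all $R\in\mathcal K$.}
Every element of $D(s)$ is optimal for $R\subsetneq R_0$, since then
$\val(s,R)=0$. In case~(c), any $R\supsetneq R_0$ equals $\Sigma^\omega$ by
{\ResPlus}, so we can take $d=\bar d$.

In cases~(a) and~(b), list the coordinates of the vector
$(f_R(z))_{R\in\mathcal K}$ by increasing $R$. By~\eqref{eq:res}, all
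coordinates after the first nonzero one equal $1$. Any two such vectors are
comparable coordinatewise. Sort $S$ by nonincreasing vectors. Then every set
$\{z\mid f_R(z)>\theta\}$ is an initial segment of $S$.

Let $d^*$ be the greedy distribution of~\cite{GLD00}: give every state its
lower bound, then hand out the remaining mass in the sorted order, up to the
upper bounds. For each initial segment $J$,
\[d^*(J)=\min\Bigl(\sum_{z\in J}\max P(s,z),\
1-\sum_{z\notin J}\min P(s,z)\Bigr),\]
and no element of $D(s)$ gives more mass to $J$. The identity
\[d'\cdot f_R=\int_0^1d'(\{z\mid f_R(z)>\theta\})\,\mathrm{d}\theta\]
for $d'\in D(s)$ shows that $d^*$ is optimal for every $R$. As $\bar d$ is also
optimal for $R_0$, the integrands for $\bar d$ and $d^*$ with $R=R_0$ are equal
almost everywhere. Taking $\theta>0$ small gives $\bar d(Y)=d^*(Y)$.

Let $d$ equal $\bar d$ on $Y$ and $d^*$ outside $Y$. Its coordinates sum to $1$
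and lie in their intervals, so $d\in D(s)$. Since $f_{R_0}$ vanishes outside
$Y$, we have $d\cdot f_{R_0}=\bar d\cdot f_{R_0}$. For $R\supsetneq R_0$,
\eqref{eq:res} gives $f_R=1$ on $Y$, hence $d\cdot f_R=d^*\cdot f_R$. Thus $d$
is optimal for all $R\in\mathcal K$.

\custompar{2. Either $d$ is suitable, or $\M_\sigma$ has an accepting BSCC that
contains copies of $s$, all with language $R_0$.}
Let $\N$ be obtained from $\M_\sigma$ by using $d$ at all copies of $s$. It is
an unfolding of $\I[s\leftarrow d]$. By Step~1, the optimal value of each state
equals the expected optimal value of its successor in $\N$. So this value is
constant on each BSCC of $\N$, and $\val(\I)$ is the expected value of the BSCC
that the run enters. Call a BSCC {\em accepting} if its least priority is even,
and {\em bad} if it has positive value and is not accepting. If $\N$ has no bad
BSCC, then $\Proba^{\N}(L)\ge\val(\I)$ and we are done.

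In $\M_\sigma$, values are acceptance probabilities, so no BSCC is bad. This
settles case~(b), in which $\N$ and $\M_\sigma$ have the same graph.

In the other cases, let $B$ be a bad BSCC of $\N$. It is not a BSCC of
$\M_\sigma$, so it contains a copy of $s$. Runs in $B$ are almost surely
rejected, so no $(z,q')\in B$ has $L_{q'}=\Sigma^\omega$. Let $(s,q)\in B$. Its
value is positive, hence $L_q\supseteq R_0$. Since $d\cdot f_{R_0}>0$, it has a
successor $(z,q')\in B$ with $z\in Y$. If $L_q\supsetneq R_0$,
then~\eqref{eq:res} would give $L_{q'}=\Sigma^\omega$. Thus $L_q=R_0$ for every
copy $(s,q)$ in $B$.

All successors of such a copy have positive value, so $d(Y)=1$ and therefore
$d=\bar d$. The support of $\bar d$ contains that of $\sigma(s,q)$ whenever
$L_q=R_0$. Hence $B$ is closed in $\M_\sigma$, and it contains a BSCC $B'$ of
$\M_\sigma$. This BSCC has positive value, so it is accepting. It contains a
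copy of $s$: otherwise it would be closed in $\N$, and thus equal to $B$, which
contains one.

\custompar{3. Merging the copies of $s$ in $B'$.}
Let $k_0=(s,q)\in B'$, and let $u$ be a word ending with $V(s)$ such that
$\iota\cdot u=q$. Let $G$ be the multigraph whose vertices are the copies of
$s$ in $B'$. It has one edge for each nonempty path of $\M_\sigma$ that joins
two vertices and meets no vertex in between. The label of the edge is the trace
of the path without its first letter. This label is a loop at $u$, because all
vertices have language $R_0=u^{-1}L$.

The graph $G$ is strongly connected. In $\M_\sigma$, the successive
first-return cycles at $k_0$ are independent and identically distributed, and
the run from $k_0$ is almost surely accepted. So their labels form a winning
set. By Proposition~\ref{prop:graph}, there is a nonempty set $X$ of vertices
such that $Z=\bigcup_{k\in X}Z_k$ is winning.

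Let $\hat d\in D(s)$ be the average of the $\sigma(k)$ for $k\in X$. In
$\M_\sigma$, replace {\em all} the copies of $s$ with one new state $\hat s$,
whose distribution is the average of the distributions of the states of $X$.
Redirect to $\hat s$ every transition that entered a copy of $s$, and make
$\hat s$ initial if $s=s_0$. The result $\hat\M$ is an unfolding of
$\I[s\leftarrow\hat d]$.

From $\hat s$, the run moves within $B'$ until it returns to $\hat s$, which it
does almost surely. The words read between successive visits are independent
and identically distributed with support $Z$. Hence the word read after the
first visit to $\hat s$ is almost surely in $R_0$.

Couple $\hat\M$ and $\M_\sigma$ so that they coincide until a copy of $s$ is
reached. Runs that never reach one contribute equally to the probability of
$L$. Suppose that the first copy reached in $\M_\sigma$ is $(s,q')$. If
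$L_{q'}\supseteq R_0$, the trace of $\hat\M$ is then almost surely in $L$. If
$L_{q'}\subsetneq R_0$, the trace of $\M_\sigma$ is then almost surely outside
$L$, by the choice of $R_0$. Therefore
$\Proba^{\hat\M}(L)\ge\Proba^{\M_\sigma}(L)=\val(\I)$.\qed
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Theorem~\ref{thm:main}]
Item~4 implies item~1 because $\Po(\I,L)\subseteq\Pa(\I,L)$, and item~1 clearly
implies item~2.

$[2\Rightarrow3]$ If a condition fails, Lemma~\ref{lem:nec-loop} or
Lemma~\ref{lem:nec-res} gives an IMC $\I$ as in item~2 and $p^*\in\Pa(\I,L)$
with $\max\Po(\I,L)<p^*$. Any threshold strictly between these two numbers lies
in $(0,1)$ and separates the semantics.

$[3\Rightarrow4]$ Let $\M\sata\I$, and let $\I'$ be the proper IMC given by
Lemma~\ref{lem:proper}. Then $\Proba^{\M}(L)\le\val(\I')$. By
Lemma~\ref{lem:fix}(a), a selection of $\I'$ attains $\val(\I')$. It has the
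trace distribution of some $\M'\sato\I$.

The statement for $\le$ and $<$ follows from
$\Proba^{\M}(\overline L)=1-\Proba^{\M}(L)$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:exact}]
$[\Rightarrow]$ If $L$ violates {\Res}, the IMC of Lemma~\ref{lem:nec-res} has
fixed support. It separates the semantics for $=$ and $\ge$ with threshold
$p^*$, and for $>$ with a slightly smaller threshold. As $\overline L$ also
violates {\Res}, the same lemma handles $\le$ and $<$. For item~2, boundedness
is necessary by Lemma~\ref{lem:nec-bounded}.

$[\Leftarrow]$ We prove $\Pa(\I,L)\subseteq\Po(\I,L)$, which gives both
agreement and the last claim. Note first that a bounded language satisfies
{\Loop}. Indeed, if $v$ is a loop at $u$, then all the words $uv^n$ have the
same residual. So $u$ is won or lost, and the implication in {\Loop} is
trivial. Note also that $\overline L$ is bounded when $L$ is.

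Let $\M\sata\I$ and let $\I'$ be given by Lemma~\ref{lem:proper}. Apply
Lemma~\ref{lem:fix} to $L$ and to $\overline L$, using case~(b) for item~1 and
case~(a) for item~2. We obtain selections $\M_0,\M_1$ of $\I'$ with
\[\Proba^{\M_0}(L)\le\Proba^{\M}(L)\le\Proba^{\M_1}(L).\]
For $\lambda\in[0,1]$, mixing their transition probabilities with weights
$1-\lambda$ and $\lambda$ gives a selection $\M_\lambda$.

The map $\lambda\mapsto\Proba^{\M_\lambda}(L)$ is continuous. If $L$ is
bounded, it is a polynomial. If $\I'$ has fixed support, the product of
$\M_\lambda$ with the DPA has the same graph, hence the same accepting BSCCs,
for all $\lambda$. The probabilities of reaching them from the states outside
all BSCCs solve an invertible linear system whose coefficients are affine in
$\lambda$. By the intermediate value theorem, some $\M_\lambda$ gives $L$ the
probability $\Proba^{\M}(L)$, and we conclude by Lemma~\ref{lem:proper}.\qed
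\end{proof}

\begin{proof}[Theorem~\ref{thm:convex}]
Argue as for Theorem~\ref{thm:main}. Necessity follows from
Lemma~\ref{lem:nec-loop} and the first part of Lemma~\ref{lem:nec-res}.
Sufficiency follows from Lemma~\ref{lem:proper} and
Lemma~\ref{lem:fix}(c).\qed
\end{proof}

\section{Complements to Section~\ref{sec:decision}}\label{ap:decision}

\begin{proof}[Theorem~\ref{thm:complexity}]
A DPA is complemented by adding $1$ to all priorities, so it suffices to treat
$\ge$ and $>$. By Theorem~\ref{thm:main}, the problem is then to decide {\Res}
and {\Loop}.

\custompar{Upper bounds.}
Inclusion, emptiness and universality of the languages $L_q$ are decidable in
polynomial time. For instance, $L_q\not\subseteq L_{q'}$ iff the product of the
DPA with itself has a cycle, reachable from $(q,q')$, whose least priority is
even in the first component and odd in the second. For each pair of letters,
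the states reached by the words with this first and this last letter are found
by graph search. Conditions {\Res} and {\ResPlus} are then checked on pairs of
such states. Moreover, $L$ is bounded iff no reachable cycle consists of states
with $L_q\notin\{\emptyset,\Sigma^\omega\}$.

To find a violation of {\Loop}, guess a letter $x$ and a state $q$ reached by a
word ending with $x$. Guess $v$ and $w$, ending with $x$, letter by letter and
store only their profiles. Check that $L_{q\cdot v}=L_{q\cdot w}=L_q$. Each of
the sets $\{vw\}$, $\{v\}$, $\{w\}$ and $\{v,w\}$ defines, through its
profiles, a graph on $Q$ with priorities on the edges. The set is winning iff
every BSCC of this graph that is reachable from $q$ has an even least priority.
The whole procedure uses nondeterministic polynomial space, so {\Loop} is
decidable in PSPACE by Savitch's theorem.

\custompar{Lower bound.}
Given complete deterministic finite automata $A_1,\ldots,A_k$ over $\{0,1\}$,
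deciding whether they accept a common word is PSPACE-complete~\cite{Koz77}. We
build a prefix-independent $L$ that violates {\Loop} iff they do. This
suffices, since $L$ satisfies {\Res} and PSPACE is closed under complement.

Let $\Sigma=\{0,1,a,b,\#\}$. An {\em $a$-event} is an occurrence of $a\#a$, and
a {\em $b$-event} is an occurrence of $b\#b$. Consider two consecutive
$b$-events, and number the $a$-events between them $1,2,\ldots$ The {\em block}
of such an $a$-event is the longest word over $\{0,1\}$ that immediately
follows it. The second $b$-event is {\em rewarded} if, for some $j\le k$, the
$j$-th $a$-event exists and $A_j$ rejects its block. Let $L$ consist of the
words that have finitely many events or infinitely many rewarded events.

Removing a finite prefix affects only finitely many events, so $L$ is
prefix-independent. A DPA for $L$ stores the last two letters, the number of
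$a$-events since the last $b$-event (capped at $k+1$), the state of the
automaton $A_j$ currently reading a block, and a bit recording a rejection. It
enters a state of priority $0$ at a rewarded event, $1$ at any other event, and
$2$ otherwise. It can be built in polynomial time.

Suppose that all the $A_j$ accept $z$. Take $u=\#$, $v=aza\#$ and $w=b\#$. In
any product of $v$ and $w$, the events are exactly an $a$-event, followed by
$za$, at each junction $vv$, and a $b$-event at each junction $ww$. So no event
is rewarded. The word $u(vw)^\omega$ has no event and is in $L$. The words
$uv^\omega$ and $uw^\omega$, and almost all random products, have infinitely
many events and are not in $L$. Thus {\Loop} is violated.

Conversely, let $u,v,w$ violate {\Loop}, and let $x$ be their common last
letter. Every finite product of $v$ and $w$ almost surely occurs infinitely
often in their random product. Being rewarded depends only on the factor
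between two consecutive $b$-events, both included. Since $\{v,w\}$ is not
winning, it follows that
\begin{equation}\label{eq:noreward}
\text{no finite product of $v$ and $w$ contains a rewarded event.}
\end{equation}
As $(vw)^\omega$ is in $L$, it has finitely many events, hence none by
periodicity.

In a product of $v$ and $w$, a factor of length three whose middle letter does
not end a loop lies within $xv$ or $xw$. Both words are factors of
$(vw)^\omega$. So events occur only at junctions, and not at junctions $vw$ or
$wv$. Since $v^\omega\notin L$, the junction $vv$ is an event. Hence $x=\#$,
and $v$ starts with $c$ and ends with $c\#$ for some $c\in\{a,b\}$. Likewise,
$w$ starts with $c'$ and ends with $c'\#$ for some $c'\in\{a,b\}$. We have
$c\ne c'$ because the junction $vw$ is not an event. Exchanging $v$ and $w$ if
necessary, assume $c=a$ and $c'=b$.

Let $z$ be the longest word over $\{0,1\}$ that follows the first letter of
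$v$. It ends inside $v$. The product $ww\,v^{k+1}\,ww$ has exactly two
$b$-events, with exactly $k$ $a$-events between them, and each of these has
block $z$. By~\eqref{eq:noreward}, every $A_j$ accepts $z$.\qed
\end{proof}

The language built above also satisfies {\ResPlus}. Together with
Theorem~\ref{thm:convex}, the same proof therefore gives the last line of
Table~\ref{tab:summary}.

\end{document}
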